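# Neighborhood Stability under Cardinal Preferences on Long Cycles and Large Bounded-Degree Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** An assignment of agents to the vertices of a graph is *neighborhood stable* if no two adjacent agents both gain by exchanging seats. Aziz, Lisowski, Suzuki and Vollen proved that every cycle has such an assignment when preferences are binary. We remove the binary restriction on all sufficiently long cycles and paths: there, every additive real-valued preference profile admits a neighborhood stable assignment. For non-negative additive preferences, we prove the same on every tree that is sufficiently large relative to its maximum degree. For any fixed degree bound, the assignments can be computed in linear time. Counterexamples show that large size and bounded degree alone do not suffice, and that additivity cannot simply be dropped.

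## 1 Introduction

A host is seating guests at a large round table. Each guest has an opinion of every other guest, and opinions vary in strength and need not be mutual. Two guests who sit side by side will trade chairs if both profit. Can the host always prevent this?

Aziz, Lisowski, Suzuki and Vollen [1] call a seating without such trades *neighborhood stable*. Their main theorem says that when all values are 0 or 1, every cycle has a neighborhood stable assignment, computable in $O(n^3)$ time. They also observe, adapting an example of Berriaud et al. [3], that existence can fail with four agents and three values. They leave open the cases of non-negative cardinal preferences on paths, and of trees even under binary preferences.

A four-agent example says little about a large table. On the other hand, every guest must be seated, so a single awkward guest could spoil an instance of any size. We therefore ask:

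> *On which large seat graphs does a neighborhood stable assignment exist for all cardinal preferences?*

**Contributions.** All our positive results concern additive utilities, with no bound on the number of distinct values or agent classes.

- Every sufficiently long cycle has a neighborhood stable assignment for every real-valued profile, and one can be found in $O(n)$ time (Theorem 2). The same holds for sufficiently long paths (Corollary 1).
- Existence extends to sufficiently large disjoint unions of cycles of length at least six (Theorem 3). It fails on every union of cycles of lengths four and five (Theorem 1).
- For each fixed $\Delta$, every sufficiently large tree of maximum degree at most $\Delta$ has a neighborhood stable assignment for every non-negative profile, computable in $O(n)$ time (Theorem 4). This is false for general connected graphs of maximum degree seven (Theorem 1).

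The size thresholds do not depend on the preferences, but they come from Ramsey's theorem and are very large. For binary preferences on short cycles, our results do not replace the theorem of [1].

### Related Work

The seat arrangement model is due to Bodlaender et al. [5]; see also Massand and Simon [10]. Apart from [1], the closest work is that of Berriaud et al. [3]. They show that when swaps at any distance are allowed, three values suffice for non-existence on every cycle of length at least four. Complexity results appear in [6, 9], and a recent distance-based model in [7].

Bilò et al. [4] obtain local swap equilibria of Schelling games on trees by filling the seats from the leaves upward. We use that order in Lemma 4. We also borrow three standard ideas: indiscernible sequences [8, 11], absorbing leftover elements into prepared positions [12], and cutting at a well-chosen residue class of levels [2].

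## 2 Preliminaries

There are $n$ agents and a seat graph with $n$ vertices. An *assignment* is a bijection from agents to seats. Agent $i$ has a real value $p_i(j)$ for each other agent $j$. We write $p_i(S)=\sum_{j\in S}p_i(j)$, and the utility of $i$ is her value for the set of her neighbors.

Let $b$ and $c$ be adjacent. The *side* $B$ of $b$ is the set of her neighbors other than $c$, and the side $C$ of $c$ is defined likewise. Agent $b$ *protects* the edge if $p_b(B)\ge p_b(C)$, that is, if she does not gain from the swap. The pair is *blocking* if neither agent protects the edge.

**Definition 1.** An assignment is *neighborhood stable* if no adjacent pair is blocking.

Running times assume that a value can be accessed, and sums of boundedly many values compared, in constant time.

Fix a degree bound $\Delta\ge2$. A *test* consists of an agent $b$ and two sets $S,S'$, each of at most $\Delta-1$ other agents. Its *outcome* is whether $p_b(S)\ge p_b(S')$. A *list* is a linearly ordered set of agents. Sublists need not be contiguous.

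**Definition 2.** Disjoint lists $X,Y$ are *compatible* if no test within $X\cup Y$ changes its outcome when its agents are replaced by an injection that sends members of $X$ to $X$, sends members of $Y$ to $Y$, and preserves both orders. A *run* is a list that is compatible with the empty list and satisfies
$$p_b(a)\ge p_b(c)\qquad\text{whenever }a<b<c. \tag{1}$$

Both properties pass to sublists. We identify an agent with a one-element list.

**Lemma 1.** *There is a non-decreasing function $R$, depending only on $\Delta$, with $R(k)\ge k$ and the following properties for every profile.*

1. *Two disjoint lists of length at least $R(k)$ have compatible sublists of length $k$.*
2. *A list of length at least $R(k)$ has, for each agent $z$ outside it, a sublist of length $k$ compatible with $z$.*
3. *Any $R(k)$ agents include two compatible runs of length $k$.*

*Proof.* Ramsey's theorem [11] states that, for all $q,c,m$, every $c$-coloring of the $q$-subsets of a large enough set has an $m$-element set whose $q$-subsets all have one color.

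For part 1, let the lists be $(x_i)$ and $(y_i)$, and let $q=2\Delta$. Color each set of $q$ indices by the outcomes of all tests on the corresponding $2q$ agents, naming agents by list and relative position. Take a monochromatic set of $2k+q$ indices. Use its first $k$ indices for the first sublist and its next $k$ for the second. The indices of a test can be padded to a $q$-set using the last $q$ indices, so the sublists are compatible.

Part 2 is proved in the same way, with the fixed agent $z$ replacing the second list.

For part 3, enlarge $R$, split the agents into two lists, and apply part 1. In each resulting list, (1) holds for all triples or for none. In the latter case, reverse the list. ∎

## 3 Non-Existence Results

We first show that having many agents is not enough.

**Theorem 1.** *There is a non-negative profile without a neighborhood stable assignment*

1. *on every disjoint union of cycles of lengths four and five;*
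2. *on some connected $n$-vertex graph of maximum degree at most seven, for every $n\ge7$.*

*Proof.* For part 1, take agents $z,1,\dots,n-1$, with $p_i(j)=n-j$, $p_i(z)=n-i$ and $p_z(j)=j$ for numbered agents $i,j$. Let $z,x_1,\dots,x_m$ be the cycle containing $z$, where $m\in\{3,4\}$.

The pair $z,x_1$ blocks unless $x_2<x_m$. Symmetrically, stability requires $x_{m-1}<x_1$. By reflection, assume that $x_3<x_1$ if $m=3$, and that $x_2<x_3$ if $m=4$. In both cases $x_2<x_3<x_1$, so $x_1,x_2$ block.

For part 2, join all vertices of $K_{3,3}$ to one end of a path on $n-6$ vertices. The agents are $\mathbb Z_n$, and $p_i(j)=2^n-2^{(j-i)\bmod n}$. Of two disjoint pairs, agent $i$ gives lower value to the one that is met first in the sequence $i-1,i-2,\dots$

Order the six occupants of $K_{3,3}$ cyclically, as in $\mathbb Z_n$. Occupants $b,c$ of different parts block if the predecessor of each lies in the opposite part and is neither $b$ nor $c$. If the parts alternate in the cyclic order, take $b,c$ three steps apart. Otherwise, choose a maximal block of at least two consecutive agents from one part. Take $b$ to be its first agent and $c$ the agent just after the block. ∎

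Even on a single cycle, some assumption on how agents evaluate pairs of neighbors is needed.

**Proposition 1.** *For every $n\ge4$, there are non-additive utilities, depending only on an agent's set of neighbors, for which the $n$-cycle has no neighborhood stable assignment.*

*Proof.* The agents are $z$ and $\mathbb Z_m$, where $m=n-1$. Agent $i\in\mathbb Z_m$ values $j\in\mathbb Z_m$ at $-((j-i)\bmod m)$. Her utility is the *average* value of her neighbors other than $z$. The utility of $z$ is arbitrary.

Call $(a,b,c)$ positive if it follows the cyclic order of $\mathbb Z_m$, and negative otherwise. In a positive triple, $a$ prefers $b$ to $c$, $b$ prefers $c$ to $a$, and $c$ prefers $a$ to $b$. In a negative triple all three preferences are reversed.

Suppose $z,x_1,\dots,x_m$ is neighborhood stable. Then $(x_1,x_2,x_3)$ is positive, since otherwise $x_1,x_2$ both gain by swapping. Symmetrically, $(x_{m-2},x_{m-1},x_m)$ is negative. Hence some consecutive $a,b,c,d$ have $(a,b,c)$ positive and $(b,c,d)$ negative. Then $b$ prefers $d$ to $a$, and $c$ prefers $a$ to $d$, so both gain by swapping. ∎

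## 4 Neighborhood Stability on Cycles and Paths

In this section $\Delta=2$, so each test compares two single agents.

### 4.1 Cycle Seat Graphs

**Theorem 2.** *There is an absolute constant $n_0$ such that, on a cycle with $n\ge n_0$ vertices, every additive real-valued profile admits a neighborhood stable assignment. It can be computed in $O(n)$ time.*

The plan is to cover almost all agents by runs and seat the runs one after another. One local rearrangement repairs the place where two compatible runs meet. Another inserts a leftover agent into a run.

A *window* is a sequence $(a,b,c,d)$ of four consecutively seated agents. It is *safe* if $p_b(a)\ge p_b(d)$ or $p_c(d)\ge p_c(a)$, that is, if $b,c$ do not block. Reversal preserves safety. A sequence is safe if all its windows are.

**Observation 1.** *A window $(a,b,c,d)$ is safe if either*

- (P1) $a<b<d$ *in some run, or*
- (P2) *the comparison $p_i(a)\ge p_i(d)$ has the same outcome for $i=b$ and $i=c$.*

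**Lemma 2.** *Let $X=(x_1,\dots,x_4)$ and $Y=(y_1,\dots,y_4)$ be compatible runs. Their union has a safe ordering that begins with three members of $X$ in increasing order and ends with three members of $Y$ in increasing order.*

*Proof.* By compatibility, one of two cases holds.

*Case 1: $p_{x_j}(x_i)\ge p_{x_j}(y)$ for all $i<j$ and $y\in Y$.* Use $x_1,\dots,x_4,y_1,\dots,y_4$. The first and last windows satisfy (P1). The windows $(x_2,x_3,x_4,y_1)$ and $(x_3,x_4,y_1,y_2)$ are safe by the case assumption. The window $(x_4,y_1,y_2,y_3)$ satisfies (P2) by compatibility.

*Case 2: $p_{x_j}(x_i)<p_{x_j}(y)$ for all $i<j$ and $y\in Y$.* Let $y$ be a favorite of $x_4$ among $y_1,y_2,y_3$, and let $y'<y''$ be the other two. Use
$$x_1,\ x_2,\ x_3,\ y,\ x_4,\ y',\ y'',\ y_4.$$
From left to right, the five windows are safe by the case assumption, (P1), the case assumption, the choice of $y$, and (P2). ∎

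**Lemma 3.** *Let the run $(x_1,\dots,x_6)$ be compatible with $z$. There is a safe ordering $x_1,a,b,z,a',b',x_6$ with $\{a,a'\}=\{x_2,x_3\}$ and $\{b,b'\}=\{x_4,x_5\}$.*

*Proof.* Choose the names so that $p_z(a')\ge p_z(a)$ and $p_z(b)\ge p_z(b')$. Then $z$ protects both of her edges. The first and last windows satisfy (P2). ∎

*Proof of Theorem 2.* Let $M=R(14)+16$ and $n_0=(2M+1)R(M)$.

*Step 1: covering the agents.* Repeatedly remove a pair $(X_i,Y_i)$ of compatible runs of length $M$, until fewer than $R(M)$ agents remain. This gives $t\ge R(M)$ pairs, so we can attach each leftover agent to a different pair.

*Step 2: cutting the runs.* For each $i$ modulo $t$, choose compatible sublists $Y_i^3\subseteq Y_i$ and $X_{i+1}^1\subseteq X_{i+1}$ of length 8. Next choose $X_i^2\subseteq X_i\setminus X_i^1$ of length 14, compatible with the agent attached to pair $i$ if there is one. Lemma 1 permits these choices.

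Let $X_i^3$ be the rest of $X_i$, and split the rest of $Y_i$ into lists $Y_i^1,Y_i^2$ of length at least 8. Arrange the runs cyclically as
$$\dots,\ X_i^1,\ Y_i^1,\ X_i^2,\ Y_i^2,\ X_i^3,\ Y_i^3,\ X_{i+1}^1,\ \dots$$
Each run has length at least 8, and consecutive runs are compatible.

*Step 3: repairs.* Wherever two runs meet, apply Lemma 2 to the last four agents of one and the first four of the next. Insert each attached agent by applying Lemma 3 to the middle six agents of her $X_i^2$.

The rearranged stretches are disjoint, and windows inside them are safe. Any other window meets a stretch in at most three seats at one of its ends. By Lemmas 2 and 3, it is therefore an increasing sublist of a single run, and it satisfies (P1).

**Analysis of running time.** There are $O(n)$ applications of the three lemmas. Each is an exhaustive search on a constant number of agents. ∎

### 4.2 Paths and Unions of Cycles

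**Corollary 1.** *Theorem 2 also holds for paths with $n\ge n_0$ vertices.*

*Proof.* As in [3], add a dummy agent whom everyone values at zero. Apply Theorem 2 and delete her seat. This changes no other agent's utility, before or after a swap. ∎

**Theorem 3.** *There is an absolute constant $n_1$ such that, on a disjoint union of cycles of length at least six with $n\ge n_1$ vertices in total, every additive real-valued profile admits a neighborhood stable assignment.*

*Proof.* We first show that a run $1<\dots<m$, with $m\ge5$, and a compatible agent $z$ can be seated safely on one cycle. By compatibility, $p_z$ is monotone along the run.

*Case 1: $p_z$ is non-increasing.* Seat $z$, then the odd numbers in increasing order, then the even numbers in decreasing order. Agent $z$ protects her edges. The two windows with $z$ at an end satisfy (P2), as does the window $(m-3,m-1,m,m-2)$, up to reversal. All other windows satisfy (P1) in one direction.

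*Case 2: $p_z$ is increasing and $p_m(2)\ge p_m(1)$.* Seat $z,1,\dots,m$. Agent $m$ protects her edge to $z$, and $z$ protects her edge to $1$. All other windows satisfy (P1) or (P2).

*Case 3: $p_z$ is increasing and $p_m(2)<p_m(1)$.* Seat $z,2,3,\dots,m-2,m,1,m-1$. Agent $z$ protects her edges, and $m$ protects her edge to $1$. All other windows satisfy (P1) or (P2).

In particular, any run of length at least six can be seated safely on a cycle, with its last member as $z$.

Put $N=R(n_0)$. If some cycle has length at least $N$, fill the cycles shorter than $n_0$ with runs, and apply Theorem 2 to the others.

Otherwise, put $K=R(R(N)+N)$. For large $n$ we can form $K$ disjoint groups of cycles, each with between $R(N)+1$ and $R(N)+N$ seats. Give each group a run with one agent fewer than it has seats. Give each remaining cycle a run of its own length. This is possible because at least $K$ agents always remain, and exactly $K$ remain at the end.

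Send one leftover agent to each group. Seat her on one of its cycles with a compatible sublist of the group's run, and divide the rest of the run among its other cycles. ∎

## 5 Neighborhood Stability on Trees

**Theorem 4.** *For every $\Delta\ge2$ there is $n_\Delta$ such that, on a tree with $n\ge n_\Delta$ vertices and maximum degree at most $\Delta$, every additive non-negative profile admits a neighborhood stable assignment. For fixed $\Delta$, it can be computed in $O(n)$ time.*

We divide the tree into territories of bounded size and fill each with a run. The main difficulty is the border between two territories. Its edges can be adjacent, and the two sides of an edge can differ in size, so the magnitudes of the values now matter. We let the shape of the border depend on the preferences.

Throughout this section, values are non-negative. Root the tree at a leaf, and let $k(v)\le\Delta-1$ be the number of children of $v$.

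### 5.1 Comparing Sides

The first lemma handles edges inside a territory.

**Lemma 4.** *Let a run $X$ be compatible with a list $Y$. Let $b<c$ in $X$ be adjacent in the tree, with sides $B,C\subseteq X\cup Y$. If all members of $B\cap X$ precede $b$, then $b,c$ do not block.*

*Proof.* Suppose $p_b(C)>p_b(B)$. Let $w_1<\dots<w_t$ be the members of $C\cap X$ between $w_0=b$ and $w_{t+1}=c$. Let $C^*$ be the rest of $C$. We show by induction that, for $0\le i\le t$,
$$p_{w_i}\big(C^*\cup(\{w_0,\dots,w_t\}\setminus\{w_i\})\big)>p_{w_i}(B).$$
The case $i=0$ is our assumption. Given the inequality for $i$, replace each $w_j$ by $w_{j+1}$. Compatibility gives
$$p_{w_{i+1}}\big(C^*\cup(\{w_1,\dots,w_{t+1}\}\setminus\{w_{i+1}\})\big)>p_{w_{i+1}}(B).$$
If $i<t$, then (1) lets us replace $w_{t+1}$ by $w_0$, which completes the induction step. If $i=t$, the inequality reads $p_c(C)>p_c(B)$, so $c$ protects the edge. ∎

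Now fix a *reference pair* $(X,Y)$, meaning two compatible runs of length at least $4\Delta^3$. Compatibility has the following consequences.

- Either $p_x(a)\ge p_x(a')$ for all $a'<a<x$ in $X$, or the strict reverse inequality always holds. We call $X$ *near* in the first case and *far* in the second.
- Either $p_x(a)\ge p_x(y)$ for all $a<x$ in $X$ and $y\in Y$, or the strict reverse inequality always holds. In the first case we call the pair *loyal*.
- The values that members of $X$ give to members of $Y$ weakly increase toward one common end of $Y$, its *favored end*. The values given by members of $Y$ likewise define a favored end of $X$.

Let $x\in X$, and let $O,F\subseteq(X\cup Y)\setminus\{x\}$ be disjoint sets of size at most $\Delta-1$. We call $(x,O,F)$ *well placed* if:

- (W1) All of $O\cap X$ precedes $x$.
- (W2) If $X$ is near, no member of $F\cap X$ lies between a member of $O\cap X$ and $x$. If $X$ is far, all of $O\cap X$ precedes all of $F\cap X$.
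- (W3) Each member of $O\cap Y$ is closer to the favored end of $Y$ than each member of $F\cap Y$.

**Lemma 5.** *There are weights $0\le\alpha\le\gamma$, both equal to 1 for a loyal pair, with the following property. Write $\omega(S)=\alpha|S\cap X|+\gamma|S\cap Y|$. Suppose that $(x,O,F)$ is well placed, that $\omega(O)\ge\omega(F)$, and that $O\subseteq X$ if the pair is loyal. Then $p_x(O)\ge p_x(F)$.*

*Proof.* For a loyal pair, (1), (W1) and (W2) show that $x$ values each member of $O$ at least as much as each member of $F$. The claim follows from $|O|\ge|F|$ and non-negativity.

Otherwise, choose $x^\circ<x^*$ in $X$ and $y^\circ\in Y$ so that each of the five remaining intervals of the two lists has at least $\Delta$ members. Put $\alpha=p_{x^*}(x^\circ)$ and $\gamma=p_{x^*}(y^\circ)>\alpha$. By (W1)–(W3), there is an order-preserving replacement that acts as follows.

- It sends $x$ to $x^*$, and the members of $F\cap X$ after $x$ to positions after $x^*$.
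- If $X$ is near, it sends $O\cap X$ between $x^\circ$ and $x^*$, and the rest of $F\cap X$ before $x^\circ$. If $X$ is far, these two destinations are exchanged.
- It sends $O\cap Y$ to the favored side of $y^\circ$, and $F\cap Y$ to the other side.

Agent $x^*$ values the image of $O$ at no less than $\omega(O)$, and the image of $F$ at no more than $\omega(F)$. Compatibility finishes the proof. ∎

Call the pair *flat* if $p_y(S)\ge p_y(S')$ for all $y\in Y$ and all disjoint $S,S'\subseteq X$ with $|S'|<|S|\le\Delta-1$.

**Lemma 6.** *Suppose the pair is not flat. Let $y\in Y$ and $x\in X$, and let $S\subseteq X$ consist of at most $\Delta-1$ agents farther from the favored end than $x$. Then $p_y(x)\ge p_y(S)$.*

*Proof.* Let $q_1\ge q_2\ge\dots$ be the values that $y$ gives to $X$, starting at the favored end. A violation of flatness can be reproduced within any $2\Delta$ consecutive members of $X$. Hence $q_i\ge(1+1/\Delta)\,q_{i+2\Delta}$, and so
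$$q_1\ge(1+1/\Delta)^{\Delta^2}q_{1+2\Delta^3}\ge\Delta\, q_{1+2\Delta^3}.$$
The claim thus holds when $x$ is at the favored end and $S$ lies beyond position $2\Delta^3$. By compatibility it holds in general. ∎

### 5.2 Borders between Runs

**Pieces.** Put $D=\Delta^2+12$, and let $\tau\in\{1,\dots,D\}$ be an offset, to be chosen later. An *anchor* is a non-leaf vertex whose depth is one of $\tau,\tau+D,\tau+2D,\dots$ The *piece* below an anchor consists of its descendants at distance $1$ to $D$. The vertices of depth at most $\tau$ form the top piece.

The pieces form a rooted tree, whose edges we call *links*. Suppose each link has a reference pair $(X,Y)$, where $X$ is meant for the child piece and $Y$ for the parent piece.

**Coloring.** Consider a link with anchor $r$ and weights $\alpha,\gamma$. For a vertex $v$, we define a set $\Gamma(v)$ of its children and the number
$$\beta(v)=\alpha|\Gamma(v)|+\gamma\big(k(v)-|\Gamma(v)|\big).$$
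Start with $\Gamma(v)=\emptyset$. While some child $u\notin\Gamma(v)$ satisfies $\alpha k(u)\ge\beta(v)$, add it and update $\beta(v)$. Each addition lowers $\beta(v)$ by $\gamma-\alpha$. At the end, the children $u$ of $v$ therefore satisfy
$$\alpha k(u)\ge\beta(v)+\gamma-\alpha\ \text{ if }u\in\Gamma(v),\qquad \alpha k(u)<\beta(v)\ \text{ otherwise.}\tag{2}$$

We now color the piece below $r$ with the colors $X$ and $Y$. Declare $r$ *open*, and treat each child $v$ of each open vertex $w$ as follows.

1. If $v\in\Gamma(w)$, color $v$ and its descendants $X$.
2. If $v\notin\Gamma(w)$ and $\beta(v)\ge\beta(w)$, call $v$ a *switch*. Its children outside $\Gamma(v)$ are *islands* and get color $Y$. Color $v$ and all its other descendants $X$.
3. Otherwise, color $v$ with $Y$ and declare it open.

The function $\beta$ takes at most $\Delta^2$ values and strictly decreases along open vertices. Hence every seat colored $Y$ is within distance $\Delta^2+1$ of $r$. For a loyal pair we have $\beta=k$, so (2) rules out switches.

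**Territories.** The *territory* of a piece consists of its own seats colored $X$ and the seats colored $Y$ in its child pieces. The top piece keeps all its own seats. The territories partition the tree.

We order each territory, beginning with its non-island seats. For the top piece, order these by decreasing depth.

For any other piece, let $(X,Y)$ be the reference pair of the link above it. The non-island seats of the territory form connected components. The highest vertex of a component is its *head*. A component is *upper* if the parent of its head is open, and *lower* if that parent is an island. Call the pair *inverted* if it is not flat and the favored end of $X$ is its beginning.

- If $X$ is near, list the components one after another, each by decreasing depth. Upper components come first if the pair is inverted, and last otherwise.
- If $X$ is far, let $U^\bullet,L^\bullet$ be the sets of upper and lower heads. Let $U^\circ,L^\circ$ be the sets of other seats in upper and lower components. Use the order $U^\circ,U^\bullet,L^\circ,L^\bullet$ if the pair is inverted, and $U^\circ,L^\circ,L^\bullet,U^\bullet$ otherwise. Order each set by decreasing depth.

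Finally, for each link below the piece, put its islands before or after all non-island seats, according to the favored end of $Y$ for that link.

In all cases, a child precedes its parent whenever both lie in the same territory.

**Lemma 7.** *Consider a link with reference pair $(X,Y)$. Suppose the territories of its child and parent pieces are filled, in the above orders, with sublists of $X$ and $Y$, respectively. Then no edge between these territories is blocking.*

*Proof.* Let $x\in X$ and $y\in Y$ occupy the edge, and let $O$ and $F$ be their respective sides. There are four types of edges.

*Type I: $y$ sits at an open vertex $w$, and $x$ at $v\in\Gamma(w)$.* The set $F$ has $k(w)$ members, at least $|\Gamma(w)|-1$ of them in $X$. Also $O\subseteq X$. By (2),
$$\omega(O)=\alpha k(v)\ge\beta(w)+\gamma-\alpha\ge\omega(F).$$

*Type II: $y$ sits at an open vertex $w$, and $x$ at a switch $v$.* Now at least $|\Gamma(w)|$ members of $F$ lie in $X$. Thus $\omega(O)=\beta(v)\ge\beta(w)\ge\omega(F)$.

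*Type III: $x$ sits at a switch $v$, and $y$ at an island $u$.* The parent of $v$ is occupied by a member of $Y$. Thus $\omega(O)=\beta(v)>\alpha k(u)=\omega(F)$, by (2).

In these three types, $O\cap X$ occupies children of $v$ in its own upper component, while $F\cap X$ occupies heads of other components. This gives (W1) and (W2). Condition (W3) is vacuous except in Type II, where it holds because $O\cap Y$ occupies islands and $F\cap Y$ does not. Only Type I occurs for a loyal pair. By Lemma 5, $x$ protects the edge.

*Type IV: $y$ sits at an island $u$, and $x$ at a child $g$ of $u$.* Both sides lie in $X$. The set $O$ occupies the $k(g)$ children of the lower head $g$. The set $F$ occupies $k(u)$ other heads, including the switch above $u$.

If the pair is not flat, the occupant of that switch is closer to the favored end of $X$ than every member of $O$. Then $y$ protects the edge by Lemma 6 and non-negativity.

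If the pair is flat and $k(g)<k(u)$, then $y$ protects the edge by flatness.

In the remaining case, the pair is not inverted, so $(x,O,F)$ is well placed. Since $\omega(O)=\alpha k(g)\ge\alpha k(u)=\omega(F)$, agent $x$ protects the edge by Lemma 5. ∎

### 5.3 Seating All Agents

*Proof of Theorem 4.* Put $\kappa=\Delta^{2D+1}\ge4\Delta^3$. This bounds the size of a piece, the size of a territory, and the number of children of a piece. Let $Q$ be the result of applying $R$ to $\kappa$ a total of $\kappa$ times. All constants below depend only on $\Delta$.

*Step 1: finding room for leftover agents.* A *site* is a non-root leaf, or the middle vertex of a descending path on eleven vertices whose nine inner vertices have degree two.

If there are $\ell$ non-root leaves, at most $2\ell$ vertices have degree other than two. Every vertex at distance more than five from all of these is a site. A ball of radius five has at most $\Delta^6$ vertices, so there are at least $n/(2\Delta^6)$ sites.

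Call a piece *receptive* if it contains a site exactly $D-5$ levels below its anchor. Each site of depth more than $2D$ has this position for one choice of $\tau$. For large $n$, we can therefore choose $\tau$ so that at least $\varepsilon n$ pieces are receptive, where $\varepsilon=1/(4\Delta^6D\kappa)$.

Let $m=\lceil(8Q+4)/\varepsilon\rceil$. In the tree of pieces, some residue class of levels modulo $m$ contains at most $n/m$ pieces. Cut the links from these pieces to their parents. This leaves at most $n/m+1$ components, called *cells*, each of bounded size. The cut links form disjoint stars.

A piece is *outer* if it meets a cut link, and *inner* otherwise. At most $2n/m$ pieces are outer. Split each cell into two *halves* according to the parity of the level.

In each half, set aside $Q$ inner receptive pieces, or all of them if there are fewer. In every other inner receptive piece, mark one site $D-5$ levels below the anchor as a *hole*. The number $H$ of holes satisfies
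$$H-\frac{2Qn}{m}\ \ge\ \varepsilon n-\frac{(4Q+2)n}{m}-2Q\ \ge\ \frac{\varepsilon n}{2}-2Q.\tag{3}$$
Whatever the colorings turn out to be, all seats within distance five of a site at this level belong to the territory of its piece.

*Step 2: supplying the cells.* Let $M$ be $Q$ times a constant bound on the number of pieces in a cell. For each cell in turn, choose two compatible runs of length $M$ among the unused agents, one for each half. They serve as the reference pairs for the links within the cell, and so determine the territories of its inner pieces.

From the run of its half, give each inner piece as many agents as its territory has non-hole seats. Give each outer piece $Q$ agents from the run of its half. Return all other agents to the unused pool.

At most $n-H+2Qn/m$ agents are ever handed out. By (3), at least $R(M)$ agents always remain when $n$ is large, so the runs exist.

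*Step 3: joining the cells.* In each star of cut links, apply Lemma 1(1) to the links one at a time, shrinking the lists of their two pieces. By the choice of $Q$, each list keeps at least $\kappa$ agents. The resulting lists serve as reference pairs for the cut links.

All territories are now determined. Shrink the list of each outer piece to the size of its territory. Exactly $H$ agents are then unused, and we assign them to the holes arbitrarily.

*Step 4: adapting to the holes.* In each half with a hole, pool the agents of the inner pieces and redistribute them, keeping the numbers unchanged. Serve the pieces with holes first, giving each a sublist compatible with the agent in its hole. Lemma 1(2) applies, because the pieces set aside in Step 1 still need at least $Q\ge R(\kappa)$ agents. Distribute the rest arbitrarily.

Fill each territory with its list in the order of Section 5.2, skipping the hole. If a hole is not a leaf, the ten other agents on its eleven-vertex path increase from bottom to top. Rearrange the middle seven seats of that path by Lemma 3.

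*Step 5: verification.* The edge at a leaf hole is protected by the parent, since values are non-negative.

Now consider any other hole. The rearrangement changes only seats within distance two of it. An edge with such a seat as an endpoint or in a side joins two inner vertices of the eleven-vertex path. Its window is safe by Lemma 3 or (P1).

An edge between territories, together with its sides, involves only seats from one level above an anchor to $\Delta^2+3=D-9$ levels below it. Holes and changed seats lie between $D-7$ and $D-3$ levels below an anchor. The proof of Lemma 7 therefore applies unchanged.

Every remaining edge lies inside one territory, and any two seats in its sides are at distance at most three. Seats of the territories of two different pieces linked to this piece are at distance at least four. A hole is at distance at least six from all other territories. The sides thus lie in the union of the territory's own run and one compatible list. Since children precede parents, Lemma 4 shows that the edge is not blocking.

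**Analysis of running time.** The sites, pieces and cells are found in $O(n)$ time. Each cell and each star of cut links involves boundedly many seats and agents, and is processed in constant time. ∎

## 6 Conclusion

Binary preferences are unnecessary for neighborhood stability on sufficiently long cycles and paths. For non-negative additive preferences, existence also holds on all sufficiently large trees of any fixed maximum degree.

Our thresholds are presumably far from optimal. By Theorem 1, the constant $n_0$ is at least six, and its true value remains to be found. For non-negative preferences, we leave open whether paths and trees need a size assumption at all, and whether the degree bound can be removed. Grids under cardinal preferences are another natural next case.

## References

1. H. Aziz, G. Lisowski, M. Suzuki, J. Vollen. Neighborhood stability in assignments on graphs. arXiv:2407.05240, 2024.
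2. B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* 41, 1994.
3. D. Berriaud, A. Constantinescu, R. Wattenhofer. Stable dinner party seating arrangements. arXiv:2305.09549, 2023.
4. D. Bilò, V. Bilò, P. Lenzner, L. Molitor. Topological influence and locality in swap Schelling games. arXiv:2005.02752, 2020.
5. H. L. Bodlaender, T. Hanaka, L. Jaffke, H. Ono, Y. Otachi, T. C. van der Zanden. Hedonic seat arrangement problems. arXiv:2002.10898, 2020.
6. E. Ceylan, J. Chen, S. Roy. Optimal seat arrangement: what are the hard and easy cases? *IJCAI*, 2023.
7. A. Deligkas, E. Eiben, T.-L. Goldsmith, D. Knop, Š. Schierreich. Stability in distance preservation games on graphs. arXiv:2602.15784, 2026.
8. A. Ehrenfeucht, A. Mostowski. Models of axiomatic theories admitting automorphisms. *Fund. Math.* 43, 1956.
9. S. Kawase, S. Miyazaki. Computational complexity of envy-free and exchange-stable seat arrangement problems on grid graphs. arXiv:2411.10719, 2024.
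10. S. Massand, S. Simon. Graphical one-sided markets. *IJCAI*, 2019.
11. F. P. Ramsey. On a problem of formal logic. *Proc. London Math. Soc.* 30, 1930.
12. V. Rödl, A. Ruciński, E. Szemerédi. A Dirac-type theorem for 3-uniform hypergraphs. *Combin. Probab. Comput.* 15, 2006.
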